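# A Short Proof of Compact Embedding for Weighted Parameter Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Freyberger and Masten (2015), which provides four compact embeddings between weighted Sobolev $L_2$ and Sobolev sup-norm spaces on $\mathbb{R}^d$. All four follow from one estimate for the averaged Taylor polynomial. The proof does not invoke the Rellich-Kondrachov, Arzelà-Ascoli, or Sobolev embedding theorems, and it extracts no subsequences. We assume that the weights are continuous and positive, that they satisfy one tail condition per embedding, and that the strong norm has extra derivatives: more than $d/2$ if it is an $L_2$ norm, and at least one if it is a sup-norm. The hypotheses of the original theorem imply these conditions.

**JEL classification:** C14, C26, C51

**Keywords:** Compact Embedding, Weighted Sobolev Spaces, Sieve Estimation, Averaged Taylor Polynomials

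## 1 Introduction

Consistency proofs for sieve and penalized estimators often call for a compact set of functions. A ball in an infinite dimensional space is never compact in its own norm. One therefore bounds a strong norm $\|\cdot\|_s$ and seeks compactness in a weaker consistency norm $\|\cdot\|_c$. For functions on $\mathbb{R}^d$, the usual device is to give the two norms different weights. Gallant and Nychka (1987) did this for one pair of norms with polynomial weights. The main result of Freyberger and Masten (2015, theorem 3), henceforth FM, covers four pairs of norms and allows weights such as $\exp(\delta|x|^2)$.

FM's proof has twelve steps, most of them split into cases. It draws on five auxiliary norm inequalities, the Rellich-Kondrachov and Arzelà-Ascoli theorems, the Sobolev embedding theorem, and a diagonal argument. In this paper we prove the whole theorem with one inequality and a four step argument.

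The idea is that the four cases share a feature. If the strong norm has exponent $p\in\{2,\infty\}$ and $k$ extra derivatives, then in every case $k>d/p$. Under this condition, averaging Taylor's formula over a cube of side $h$ approximates a function by a polynomial with uniform error of order $h^{k-d/p}$. On small cubes, this places the $\|\cdot\|_s$-ball close to a finite dimensional space. On unit cubes, the same estimate gives the one tail bound that is not immediate. So the ball is totally bounded.

The argument needs continuous positive weights and one of three tail conditions, stated in section 3.1. It does not use FM's assumption 4, which bounds the derivatives of the strong weight locally. It also applies to bounded open sets, where only one of the four cases needs a condition on the shape of the domain.

The ingredients are classical, and our contribution is the reduction of FM's theorem to a single estimate. Averaged Taylor polynomials go back to Sobolev and were developed by Dupont and Scott (1980). Our lemma 2 is a version of their remainder bound, and chapter 4 of Brenner and Scott (2008) derives Sobolev's inequality in the same way. Birman and Solomyak (1967) used piecewise polynomials on cubes to bound the entropy of unweighted Sobolev balls. The split into a compact piece and a tail, and the form of the tail bounds, come from Gallant and Nychka (1987) and FM.

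The shortest alternative we know of is the general principle that local compactness and uniformly small tails give a compact embedding; see Opic (1989) and, for sup-norm targets, Brown and Opic (1992). That route shortens FM's bookkeeping. But it still takes as inputs local compactness for Sobolev $L_2$ balls, local compactness for sup-norm balls, and Sobolev's inequality for the tail. Lemma 2 replaces all three, and we prove it directly from Taylor's formula. Closest in spirit are Hanche-Olsen and Holden (2010) and Chua, Rodney, and Wheeden (2013), who prove Rellich type theorems through local averages. Those theorems give compactness in integral norms, whereas two of FM's four cases concern sup-norms.

Section 2 defines the norms. Section 3 states the results on $\mathbb{R}^d$ and checks that they contain FM's theorem. Section 4 treats bounded domains, and section 5 concludes. All proofs are in the appendix, with the main argument in appendices B and C.

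## 2 Norms for functions

Let $\mathcal{D}\subseteq\mathbb{R}^d$ be open and nonempty, and let $\mu:\mathcal{D}\to(0,\infty)$ be continuous. Write $\nabla^\lambda$ for the partial derivative with multi-index $\lambda$. For an integer $m\ge0$, define

$$
\|f\|_{m,\infty,\mu}=\max_{|\lambda|\le m}\,\sup_{x\in\mathcal{D}}|\nabla^\lambda f(x)|\,\mu(x),
\qquad
\|f\|_{m,2,\mu}=\Bigg(\sum_{|\lambda|\le m}\int_{\mathcal{D}}|\nabla^\lambda f|^2\mu\Bigg)^{1/2}.
$$

The space $\mathscr{C}_{m,\infty,\mu}$ consists of the $m$ times continuously differentiable functions for which the first norm is finite. The space $\mathscr{W}_{m,2,\mu}$ consists of the functions with weak derivatives up to order $m$ for which the second is finite. We identify an element of $\mathscr{W}_{m,2,\mu}$ with its continuous version when it has one.

We write $\|\cdot\|_{L_p(A)}$ for the unweighted $L_p$ norm on $A$, and omit $A$ when $A=\mathcal{D}$. For $p=\infty$ this means the supremum, and $1/p=0$.

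## 3 Functions on unbounded domains

In this section $\mathcal{D}=\mathbb{R}^d$, except where noted. Fix integers $m\ge0$ and $m_0\ge1$. The strong norm has weight $\mu_s$, and the consistency norm is built from a weight $\mu_c$.

### 3.1 Weight functions

Each embedding uses one of the following conditions.

**Assumption A.** $\mu_c(x)/\mu_s(x)\to0$ as $|x|\to\infty$.

**Assumption B.** There are a constant $M$ and a continuous function $\rho$, with weak derivatives up to order $m_0$, such that

1. $|\nabla^\alpha\rho|\le M\mu_s^{1/2}$ for all $|\alpha|\le m_0$, and
2. $\mu_c^{1/2}(x)=o(|\rho(x)|)$ as $|x|\to\infty$.

**Assumption C.** $\mu_c/\mu_s^2$ is integrable outside some compact subset of $\mathcal{D}$.

For example, let $\mu_s=\exp(\delta_s|x|^2)$ and $\mu_c=\exp(\delta_c|x|^2)$ with $\delta_c<\delta_s$. Then A holds. So does B, with $\rho=\exp(\delta|x|^2/2)$ for any $\delta\in(\delta_c,\delta_s)$, because each derivative of $\rho$ is a polynomial times $\rho$. Assumption C holds when $\delta_c<2\delta_s$.

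### 3.2 Compact embedding and closedness results

**Theorem 1** (Compact Embedding)**.** Let $\mu_c,\mu_s:\mathbb{R}^d\to(0,\infty)$ be continuous. Let $m\ge0$ and $m_0\ge1$ be integers. Each of the following is a compact embedding under the condition shown:

1. $\mathscr{W}_{m+m_0,2,\mu_s}\hookrightarrow\mathscr{C}_{m,\infty,\mu_c^{1/2}}$, if $m_0>d/2$ and assumption B holds.
2. $\mathscr{W}_{m+m_0,2,\mu_s}\hookrightarrow\mathscr{W}_{m,2,\mu_c}$, if $m_0>d/2$ and assumption A holds.
3. $\mathscr{C}_{m+m_0,\infty,\mu_s}\hookrightarrow\mathscr{C}_{m,\infty,\mu_c}$, if assumption A holds.
4. $\mathscr{C}_{m+m_0,\infty,\mu_s}\hookrightarrow\mathscr{W}_{m,2,\mu_c}$, if assumption C holds.

FM's theorem 3 asserts the same four embeddings. It takes the weights to be nonnegative and $m+m_0$ times continuously differentiable, and it imposes their assumptions 1, 2, 4, and 6 throughout. Its first case also requires their assumption 3 or 5, and its fourth case also requires $m_0>d/2$, a local lower bound on $\mu_s$, and assumption C. The next result confirms that nothing has been lost.

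**Proposition 1.** Suppose the hypotheses of one of the four cases of FM's theorem 3 hold, and $\mu_c$ is not identically zero. Then the hypotheses of the same case of theorem 1 hold.

If $\mu_c\equiv0$, the consistency norm vanishes and there is nothing to prove. Thus theorem 1 contains FM's theorem 3.

In each case of theorem 1, let $(\mathscr{F},\|\cdot\|_s)$ be the space on the left and $(\mathscr{G},\|\cdot\|_c)$ the space on the right. For $B>0$, consider the parameter space

$$
\Theta=\{f\in\mathscr{F}:\|f\|_s\le B\}.
$$

Theorem 1 says that the $\|\cdot\|_c$-closure of $\Theta$ is compact. For completeness we also prove FM's companion result (their theorem 4) for positive weights. It determines when taking the closure is unnecessary.

**Theorem 2** (Closedness)**.** Let $\mathcal{D}\subseteq\mathbb{R}^d$ be any nonempty open set. Let $\mu_c,\mu_s:\mathcal{D}\to(0,\infty)$ be continuous, let $m\ge0$ and $m_0\ge1$, and suppose $\mathscr{F}\subseteq\mathscr{G}$. Then $\Theta$ is closed in $\mathscr{G}$ in cases 1 and 2. It is not closed in cases 3 and 4.

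Under the hypotheses of theorem 1, therefore, $\Theta$ is $\|\cdot\|_c$-compact in cases 1 and 2.

## 4 Weighted norms for bounded domains

Now let $\mathcal{D}$ be bounded. In assumptions A and B, replace $|x|\to\infty$ by $\operatorname{dist}(x,\partial\mathcal{D})\to0$.

**Theorem 3** (Compact Embedding)**.** Let $\mathcal{D}\subset\mathbb{R}^d$ be bounded and open, and let $\mu_c,\mu_s:\mathcal{D}\to(0,\infty)$ be continuous. Let $m\ge0$ and $m_0\ge1$ be integers. Then cases 2, 3, and 4 of theorem 1 hold on $\mathcal{D}$ under the conditions listed there. So does case 1, provided $\mathcal{D}$ satisfies the cone condition.

FM's theorem 7 measures distance to the boundary of $\overline{\mathcal{D}}$. This is $\partial\mathcal{D}$ whenever $\mathcal{D}$ is the interior of its closure. For such domains and positive weights, theorem 3 recovers their result and removes its cone and convexity conditions in cases 2–4.

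## 5 Conclusion

We have derived FM's four compact embeddings from one Taylor estimate. On a compact set the weights can be bounded by constants, so there is no need to move them inside derivatives and back. What remains is polynomial approximation on finitely many cubes, which works the same way in all four cases. The cases differ only in the tail bound.

## A Definitions and standard facts

- $\mathscr{F}$ is *compactly embedded* in $\mathscr{G}$ if $\mathscr{F}\subseteq\mathscr{G}$ and the unit ball of $\mathscr{F}$ has compact closure in $\mathscr{G}$. The inclusion is then continuous.
- A set is *totally bounded* if, for each $\varepsilon>0$, finitely many balls of radius $\varepsilon$ cover it. Bounded subsets of finite dimensional spaces are totally bounded. In a complete space, totally bounded sets have compact closure.
- $\mathcal{D}$ satisfies the *cone condition* if each of its points is the vertex of a closed cone contained in $\mathcal{D}$ and congruent to one fixed finite circular cone. By shrinking this cone, we may take it to be convex with diameter at most one.
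- *Mollification.* Suppose $u$ has locally square integrable weak derivatives up to order $k$, and let $Q\subset\mathcal{D}$ be compact. For large $n$, the standard mollifications $u_n$ are smooth near $Q$, and for $|\alpha|\le k$ the derivative $\nabla^\alpha u_n$ is the mollification of $\nabla^\alpha u$. It converges to $\nabla^\alpha u$ in $L_2(Q)$, and uniformly on $Q$ if $\nabla^\alpha u$ is continuous. See Adams and Fournier (2003), chapters 2 and 3.

**Lemma 1.** If $\mu$ is continuous and positive, then $\mathscr{C}_{m,\infty,\mu}$ and $\mathscr{W}_{m,2,\mu}$ are complete.

*Proof of lemma 1.* Along a Cauchy sequence, each $\nabla^\lambda f_n$ has a limit $f^{(\lambda)}$ in the weighted sup-norm or weighted $L_2$ norm, respectively. Since $\mu$ is bounded away from zero on compact sets, the convergence is locally uniform or locally in $L_2$. The first preserves classical derivatives and the second preserves weak derivatives. Hence $f^{(\lambda)}=\nabla^\lambda f^{(0)}$. □

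## B A norm inequality

Let $p\in\{2,\infty\}$ and let $k>d/p$ be an integer. For $p=\infty$, call $u$ *admissible* if it is $k$ times continuously differentiable on $\mathcal{D}$. For $p=2$, call it admissible if it has locally square integrable weak derivatives up to order $k$. For a compact set $Q\subset\mathcal{D}$ of volume $|Q|>0$, define

$$
\|u\|_Q=\max_{|\alpha|\le k}\|\nabla^\alpha u\|_{L_p(Q)},
\qquad
T_Qu(x)=\frac1{|Q|}\int_Q\sum_{|\alpha|<k}\frac{(x-y)^\alpha}{\alpha!}\nabla^\alpha u(y)\,dy.
$$

Thus $T_Qu$ is a polynomial of degree less than $k$. Below, $C$ denotes a constant depending only on $d$, $k$, and $p$.

**Lemma 2.** Every admissible $u$ has a continuous version. If $Q$ is convex and lies in a translate of $[0,h]^d$ with $h\le1$, this version satisfies

$$
\sup_Q|u-T_Qu|\le C\,h^k\,|Q|^{-1/p}\|u\|_Q, \tag{1}
$$

$$
\sup_Q|T_Qu|+\sup_Q|u|\le C\,|Q|^{-1/p}\|u\|_Q. \tag{2}
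$$

If $\nabla^\lambda f$ is admissible for all $|\lambda|\le m$, then $f$ has an $m$ times continuously differentiable version.

*Proof of lemma 2.* By Hölder's inequality, for $|\alpha|\le k$ and any $A\subseteq Q$ of positive volume,

$$
\frac1{|A|}\int_A|\nabla^\alpha u|\le|A|^{-1/p}\|u\|_Q. \tag{3}
$$

Taking $A=Q$ gives the bound on $T_Qu$ in (2).

Suppose first that $u$ is $k$ times continuously differentiable near $Q$. For $x,y\in Q$, Taylor's formula reads

$$
u(x)-\sum_{|\alpha|<k}\frac{(x-y)^\alpha}{\alpha!}\nabla^\alpha u(y)
=k\sum_{|\alpha|=k}\frac{(x-y)^\alpha}{\alpha!}\int_0^1t^{k-1}\,\nabla^\alpha u\big(x+t(y-x)\big)\,dt.
$$

Average over $y\in Q$. The point $x+t(y-x)$ is then uniformly distributed on a subset of $Q$ with volume $t^d|Q|$. Applying (3) to this subset,

$$
|u(x)-T_Qu(x)|\le C\,h^k\,|Q|^{-1/p}\|u\|_Q\int_0^1t^{k-1-d/p}\,dt.
$$

The integral is finite because $k>d/p$. This proves (1), and the triangle inequality completes (2).

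For a general admissible $u$ with $p=2$, apply (2) to differences of the mollifications $u_n$. They converge uniformly on each such $Q$, so $u$ has a continuous version. Also $T_Qu_n\to T_Qu$ uniformly on $Q$, by the bound on $T_Q$. Hence (1) and (2) pass to the limit. Applied to each $\nabla^\lambda f$, this argument shows that the mollifications of $f$ converge locally uniformly together with their derivatives up to order $m$. That gives the last claim. □

## C Proof of the compact embedding theorems

*Proof of theorems 1 and 3.* Set $k=m_0$, and define $p$, $q$, $w$, and $v$ by table 1.

| Case | $p$ | $w$ | $q$ | $v$ |
|---|---|---|---|---|
| (1) | $2$ | $\mu_s^{1/2}$ | $\infty$ | $\mu_c^{1/2}$ |
| (2) | $2$ | $\mu_s^{1/2}$ | $2$ | $\mu_c^{1/2}$ |
| (3) | $\infty$ | $\mu_s$ | $\infty$ | $\mu_c$ |
| (4) | $\infty$ | $\mu_s$ | $2$ | $\mu_c^{1/2}$ |

Table 1

Then $\|f\|_s$ is the $\ell_p$ norm of the numbers $\|w\nabla^\lambda f\|_{L_p}$, $|\lambda|\le m+k$. Likewise, $\|f\|_c$ is the $\ell_q$ norm of the numbers $\|v\nabla^\lambda f\|_{L_q}$, $|\lambda|\le m$. In every case $k>d/p$.

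1. **Treat each derivative separately.** Let $U$ be the set of admissible $u$ with $\|w\nabla^\alpha u\|_{L_p}\le1$ for all $|\alpha|\le k$. If $\|f\|_s\le1$, then $\nabla^\lambda f\in U$ for all $|\lambda|\le m$. There are finitely many such $\lambda$. So the unit $\|\cdot\|_s$-ball is $\|\cdot\|_c$-totally bounded once we show that $\{vu:u\in U\}$ is a totally bounded subset of $L_q$. Fix $\varepsilon>0$.

2. **Discard the tail.** There is a compact $K\subset\mathcal{D}$ such that
$$
\|vu\|_{L_q(\mathcal{D}\setminus K)}\le\varepsilon\quad\text{for all }u\in U.
$$

   (Cases 2 and 3.) Here $p=q$, so the left side is at most $\sup_{\mathcal{D}\setminus K}v/w$. Assumption A makes this small for large $K$.

   (Case 4.) Here $|vu|\le v/w$, and $(v/w)^2=\mu_c/\mu_s^2$. Assumption C and dominated convergence give the claim.

   (Case 1.) By the product rule and part 1 of assumption B, $\|\nabla^\alpha(\rho u)\|_{L_2}\le2^kM$ for all $|\alpha|\le k$. Every point of $\mathcal{D}$ lies in a set $Q$ of one fixed volume to which lemma 2 applies: a unit cube in theorem 1, or a cone in theorem 3. So (2) bounds $|\rho u|$ on $\mathcal{D}$, uniformly over $u\in U$. Since $v=o(|\rho|)$, the claim follows.

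3. **Approximate the rest by polynomials.** Choose a compact neighborhood $K'\subset\mathcal{D}$ of $K$, and let $b=1/\min_{K'}w$. Take the finitely many closed cubes of a grid of side $h\le1$ that meet $K$. For small $h$ they all lie in $K'$, so $\|u\|_Q\le b$ for each such cube $Q$ and each $u\in U$.

   Set $Pu=T_Qu$ on $K\cap Q$, assigning shared faces by any fixed rule, and set $Pu=0$ off $K$. Since $|Q|=h^d$, step 2 and (1) give
$$
\|vu-vPu\|_{L_q}\le\varepsilon+C\,b\,h^{k-d/p}\,\|v\|_{L_q(K)}.
$$
   Fix $h$ so small that the right side is at most $2\varepsilon$.

   The functions $vPu$, $u\in U$, lie in one finite dimensional subspace of $L_q$, and they form a bounded set by (2). Finitely many balls of radius $\varepsilon$ cover them. The balls with the same centers and radius $3\varepsilon$ cover $\{vu:u\in U\}$.

4. **Conclude.** The unit $\|\cdot\|_s$-ball is $\|\cdot\|_c$-totally bounded, and in particular bounded. Its elements have the smoothness required in $\mathscr{G}$, by lemma 2 in case 1 and by definition otherwise. Since $\mathscr{G}$ is complete by lemma 1, the ball has compact closure in $\mathscr{G}$. □

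**Remark.** Steps 1–3 use only that $\mu_c$ is nonnegative, measurable, and locally bounded. So the ball is also totally bounded in the seminorm given by a trimming weight such as $\mu_c(x)=\mathbb{1}(|x|\le R)$.

## D Remaining proofs

*Proof of proposition 1.* FM's weights are continuous, and each of their cases has $m_0\ge1$.

Their assumption 6 bounds $\mu_c$ away from zero on every bounded open subset of $\mathcal{M}=\{\mu_c>0\}$. If $x$ were a boundary point of $\mathcal{M}$, then $\mu_c(x)=0$, and this bound would fail on $\mathcal{M}\cap\{y:|y-x|<1\}$. Hence the nonempty set $\mathcal{M}$ has no boundary and equals $\mathbb{R}^d$. Their assumption 2 bounds $\mu_c$ by a multiple of $\mu_s$, so $\mu_s>0$ as well.

Their assumption 1 is assumption A, and their fourth case imposes assumption C. It remains to verify B in case 1.

- Their assumption 3 states that $|\nabla^\lambda\mu_s^{1/2}|$ is at most a constant times $\mu_s^{1/2}$ for $|\lambda|\le m+m_0$. Together with A, this gives B with $\rho=\mu_s^{1/2}$.
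- Their assumption 5 provides a function $g\to\infty$ such that $\rho=g\mu_c^{1/2}$ satisfies part 1 of B. This $\rho$ is continuous because its first derivatives are locally bounded. Part 2 holds because $g\to\infty$. □

*Proof of theorem 2.* (Cases 1 and 2.) We use weak compactness, as in lemma A.1 of Santos (2012). Let $f_n\in\Theta$ and $\|f_n-f\|_c\to0$. By lemma 1, $\mathscr{F}$ is a Hilbert space, so a subsequence converges weakly in $\mathscr{F}$ to some $f^*\in\Theta$. For each smooth $\phi$ with compact support in $\mathcal{D}$, the functional $g\mapsto\int g\phi$ is continuous in both norms. Hence $\int f\phi=\int f^*\phi$ for all such $\phi$, and $f=f^*\in\Theta$.

(Cases 3 and 4.) We extend FM's example, which smooths the absolute value function, to all orders. Translate so that $0\in\mathcal{D}$, and let $N=m+m_0$. Choose a smooth $\psi$ with compact support in $\mathcal{D}$ that equals one near the origin. For $c>0$, set

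$$
f(x)=c\,\psi(x)\,x_1^{N-1}|x_1|.
$$

This function has continuous derivatives up to order $N-1$ and bounded weak derivatives of order $N$. For large $n$, its mollifications $f_n$ have a common compact support in $\mathcal{D}$ and uniformly bounded derivatives up to order $N$. So they lie in $\Theta$ if $c$ is small. Since $m\le N-1$, we have $\|f_n-f\|_c\to0$. But $\partial_1^{N-1}f=c\,N!\,|x_1|$ near the origin, so $f\notin\Theta$. □
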